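# Sensitivity and the complexity of operator-determined semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study semantics of propositional logic programs that depend only on the one-step provability operator. For programs with arbitrary formulas as bodies, we prove a lower bound that applies to every such semantics. Suppose that the meaning of a program is altered by each of $2^{m+1}$ different one-bit changes to the table of its operator. Then satisfiability in $m$ variables reduces to the semantics in randomized polynomial time, with the program and at most one such change as advice. Under the nonuniform exponential time hypothesis, a tractable semantics of this kind can therefore react to only polynomially many one-bit changes.

We then classify the tractable cases of the ultimate semantics of Denecker, Marek and Truszczyński, for all classes of bodies closed under logical equivalence, renaming and substitution of constants. Either the ultimate well-founded model can be computed from polynomially many values of the operator, or, unless NP = RP, it cannot be computed in polynomial time even from the text of the program.

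## 1 INTRODUCTION

A logic program $P$ determines an operator $T_P$ on a lattice of interpretations [8], and its intended models are found among the fixpoints of this operator. Approximation theory [6] explains algebraically how they are selected. The standard semantics, however, use more than $T_P$. Two programs with the same operator can have different well-founded and stable models.

Denecker, Marek and Truszczyński [7] removed this dependence on syntax. They showed that every operator has a most precise approximation, and derived from it the *ultimate* Kripke-Kleene, well-founded and stable semantics. Other semantics determined by the operator followed, including grounded fixpoints [2] and safe inductions [3]. The ultimate semantics are computationally more demanding than the standard ones. To compensate, [7] gave four syntactic conditions under which the complexity does not rise.

This leaves two basic questions. First, is the cost due to these particular constructions, or to independence of syntax itself? Hardness proofs for individual semantics cannot tell us. Second, for which *operators* are the ultimate semantics tractable? The four conditions concern the way a program is written, which is the very information that these semantics discard.

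The first question has a counterpart in complexity theory, where one looks for an analogue of Rice's theorem. Borchert and Stephan [4] obtained hardness results for properties that depend only on the number of satisfying assignments of a circuit. Barak et al. [1] conjectured that every tractable property of the function computed by a circuit can be decided efficiently by evaluating that function. They also showed that this *black-box hypothesis* fails for promise problems if one-way functions exist.

The work closest to ours is by Impagliazzo, Kabanets, Kolokolova, McKenzie and Romani [9]. They considered the *sensitivity* of a property, that is, the number of one-bit changes to a truth table that alter it. They proved that a tractable property with high sensitivity at a function of subexponential circuit complexity yields subexponential-size circuits for satisfiability. For symmetric properties they obtained polynomial-size circuits. They conjectured that the black-box hypothesis fails exactly when satisfiability is easy.

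The difficulty in going further is that the sensitive positions may form a sparse set with no short description. A reduction then has no evident way to steer an unknown satisfying assignment to one of them. We avoid the need to do so. We enlarge a change, one dimension at a time, until it becomes a random linear subspace that retains little information about its starting point. The value of the semantics must often change along the way, and any one of the steps can be made to depend on a satisfiability question.

This gives our main result, Theorem 3.1. For programs with arbitrary propositional bodies, a semantics determined by the operator and having sensitivity $s$ is as hard as satisfiability in $\lfloor\log s\rfloor-1$ variables. The reduction is randomized, uses short advice, and assumes no symmetry or other structure. It extends to changes of any fixed number of bits and to circuits. Thus the polynomial-size conclusion of [9] holds without symmetry whenever polynomial-size circuits on $n$ inputs attain sensitivity $2^{n^{\Omega(1)}}$. Moreover, any superpolynomial sensitivity of a tractable property gives a faster satisfiability algorithm. Theorem 3.6 turns this into an exact equivalence, of the form conjectured in [9] but with sensitivity in place of the black-box hypothesis.

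We answer the second question for every class of bodies closed under equivalence, renaming and substitution of constants. Unless NP = RP, the ultimate well-founded model is tractable on such a class exactly when, for some $k$, the class omits both the clause with $k$ positive and $k$ negative literals and its negation. For normal programs only the clause matters. On the tractable side, the classification rests on an explicit formula for the ultimate approximation.

## 2 PRELIMINARIES

Atoms come from a fixed list $a_1,a_2,\ldots$. A *program* $P$ over a nonempty set $At$ of $n$ atoms has one rule $p\leftarrow B_P(p)$ for each $p\in At$. The *body* $B_P(p)$ is a formula over $At$ built with $\neg,\wedge,\vee,\mathbf t,\mathbf f$. A program is *normal* if its bodies are in disjunctive normal form (DNF). Normal programs are ordinary logic programs with the rules for each head merged. We write $|P|$ for the length of $P$, so $|P|\ge\max(n,2)$. Logarithms are binary.

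An *interpretation* is a subset of $At$, and $T_P(K)=\{p: K\models B_P(p)\}$. For $I\subseteq J$, the ultimate approximation $U_P(I,J)$ has the components
$$
U_P^1(I,J)=\bigcap_{I\subseteq K\subseteq J}T_P(K),\qquad
U_P^2(I,J)=\bigcup_{I\subseteq K\subseteq J}T_P(K).
$$
The *ultimate Kripke-Kleene model* is the limit obtained by iterating $U_P$ from $(\emptyset,At)$. The *ultimate well-founded model* is the limit obtained from the same pair by iterating
$$
(I,J)\mapsto\big(\mathit{lfp}(U_P^1(\cdot,J)),\ \mathit{lfp}(U_P^2(I,\cdot))\big),
$$
where the least fixpoints are taken in $[\emptyset,J]$ and $[I,At]$, respectively. In a pair $(I,J)$, atoms in $I$ are true, atoms outside $J$ are false, and the others are undefined. An *ultimate stable model* is a fixpoint $M$ of $T_P$ such that $M=\mathit{lfp}(U_P^1(\cdot,M))$.

**Proposition 2.1** ([7]). *The ultimate Kripke-Kleene and well-founded models can be computed in polynomial time with an oracle for $U_P$. Ultimate stable models can be recognized in polynomial time with an oracle for $U_P^1$. For normal programs, $U_P^2(I,J)$ can be computed from $P,I,J$ in polynomial time.*

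By a *semantics* we mean any function $S$ from programs to strings. It is *invariant* if $T_P=T_Q$ implies $S(P)=S(Q)$. Every operator $O$ on the subsets of $At$ is of the form $T_P$, so for invariant $S$ we may write $S(O)$.

An *entry* is a pair $(K,p)$ with $K\subseteq At$ and $p\in At$. For a set $X$ of entries, $O^X$ is the operator obtained from $O$ by reversing the membership of $p$ in $O(K)$ for all $(K,p)\in X$. We call $X$ *sensitive* for $O$ if $S(O^X)\ne S(O)$. We denote by $s_\ell(S,P)$ the largest number of pairwise disjoint sets, each of at most $\ell$ entries, that are sensitive for $T_P$. This is $\ell$-block sensitivity in the sense of [10], and $s_1$ is ordinary sensitivity.

For example, let $n\ge2$ and let $P$ consist of $p\leftarrow\mathbf t$ and the rules $q_i\leftarrow\neg q_i$ for $1\le i<n$. The atom $p$ is true in the ultimate well-founded model. It becomes undefined if any one of the $2^n$ entries $(K,p)$ is reversed.

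**Proposition 2.2** ([13]). *Given a formula $\varphi$ in $m$ variables, one can conjoin parity constraints on these variables in randomized polynomial time so that, if $\varphi$ is satisfiable, the result has exactly one satisfying assignment with probability $\Omega(1/m)$. If a polynomial-time algorithm distinguishes unsatisfiable CNF formulas from those with exactly one satisfying assignment, then NP = RP.*

Parities have formulas of quadratic size. We call a semantics *nonuniformly tractable* if it is computable in polynomial time with polynomial advice depending only on the input length. A randomized polynomial-time computation with bounded error yields polynomial-size circuits: repeat it until one choice of random bits works for all inputs of the given length. We refer to this standard step as *fixing the coins*.

The *nonuniform exponential time hypothesis* asserts that, for some $\delta>0$ and all sufficiently large $m$, deciding satisfiability of 3-CNF formulas in $m$ variables requires circuits of size at least $2^{\delta m}$.

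## 3 SENSITIVITY AND SATISFIABILITY

In the following theorem, the oracle for $S$ is asked only whether two programs have the same value under $S$.

**Theorem 3.1.** *For every $\ell\ge1$ there is a randomized polynomial-time oracle algorithm $R$ with the following property. Let $S$ be an invariant semantics, let $P$ be a program, and let $m\ge1$ satisfy*
$$s_\ell(S,P)\ge 2^{\ell m+1}.$$
*Then there is a set $X$ of at most $\ell$ entries such that, for every formula $\varphi$ in $m$ variables, $R^S(P,X,\varphi)$ always rejects if $\varphi$ is unsatisfiable, and accepts with probability at least $1/2$ otherwise.*

Hiding a satisfying assignment in a modification of the function is the starting point of [9] as well. The new step is the passage through a chain of subspaces. We fix $\ell,S,P,m$ as in the theorem and put $O=T_P$.

We begin with a standard construction of limited independence. Code an entry $e=(K,p)$ by the $2n$ bits of the characteristic vectors of $K$ and $\{p\}$. Let $\iota(e)\in\mathbb F_2^d$ list the values at this code of all multilinear monomials of degree less than $2\ell$, including the constant monomial. We append zeros, if necessary, so that $d\ge m+2\ell$. For fixed $\ell$, the dimension $d$ is polynomial in $n+m$. We write $\langle X\rangle$ for the linear span of $\iota(X)$.

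**Lemma 3.2.** *The images of at most $2\ell$ distinct entries are linearly independent. In particular, $\iota^{-1}(\langle X\rangle)=X$ whenever $|X|\le\ell$.*

Proof: Let $e$ be one of the given entries. For each of the others, choose a coordinate $z_i$ at which its code differs from that of $e$. Take whichever of $z_i$ and $1+z_i$ equals $1$ at $e$. The product of these factors has degree less than $2\ell$. It therefore defines a linear functional that is $1$ at $\iota(e)$ and $0$ at the other images. This proves independence. The second assertion follows because $\ell+1\le2\ell$. $\Box$

For $Y\subseteq\mathbb F_2^d$ we define
$$F(Y)=S\big(O^{\iota^{-1}(Y)}\big).$$
By Lemma 3.2, $F(\langle X\rangle)=S(O^X)$ for $|X|\le\ell$. For such $X$, let $W_X$ be a uniformly random subspace of dimension $d-m$ containing $\langle X\rangle$. A second-moment argument shows that, for some $X$, passing from $\langle X\rangle$ to $W_X$ often changes the value of $F$.

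**Lemma 3.3.** *There is a possibly empty set $X$ of at most $\ell$ entries such that*
$$\Pr[F(W_X)\ne F(\langle X\rangle)]\ge 1/4.$$

Proof: Suppose that there is none. Put $W=W_\emptyset$, and let $G$ be the event $F(W)\ne S(O)$. The case $X=\emptyset$ gives $\Pr[G]<1/4$.

Let $t=2^{\ell m+1}$, and choose pairwise disjoint sensitive sets $X_1,\ldots,X_t$ of size at most $\ell$. Let $E_i$ be the event $\langle X_i\rangle\subseteq W$. Conditioned on $E_i$, the subspace $W$ has the distribution of $W_{X_i}$. Since $F(\langle X_i\rangle)\ne S(O)$, our supposition gives
$$\Pr[G\mid E_i]>3/4. \tag{1}$$

For $r\le2\ell$, the probability that $W$ contains $r$ given independent vectors is
$$\pi(r)=\prod_{j=0}^{r-1}\frac{2^{d-m}-2^j}{2^d-2^j}.$$
The factors are positive and decrease with $j$. Hence $\pi(r+r')\le\pi(r)\pi(r')$ for $r,r'\le\ell$. By Lemma 3.2 and disjointness,
$$\Pr[E_i\cap E_j]\le\Pr[E_i]\Pr[E_j]\qquad(i\ne j). \tag{2}$$
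The factor with index $j$ is at least $2^{-m}(1-2^{j-(d-m)})$. As $d-m\ge\ell+1$, we also have
$$\Pr[E_i]\ge\pi(\ell)\ge2^{-\ell m}\big(1-2^{\ell-(d-m)}\big)\ge 1/t. \tag{3}$$

Consider the random variable
$$N=\frac1t\sum_{i=1}^t\frac{\mathbf 1_{E_i}}{\Pr[E_i]}.$$
By (3), the diagonal terms of $\mathbb E[N^2]$ contribute at most $1$. By (2), the other terms contribute at most $1$. From (1) and the Cauchy-Schwarz inequality we obtain
$$\frac34<\mathbb E[N\mathbf 1_G]\le\sqrt{\mathbb E[N^2]\Pr[G]}\le\frac1{\sqrt2},$$
a contradiction. $\Box$

Next we show how a satisfiability question can control one step of enlargement.

**Lemma 3.4.** *Given $P$, a basis of a subspace $V$ with $\dim V<d-m$, and a formula $\psi$ in $m$ variables, one can construct in randomized polynomial time programs $Q,Q'$ with $S(Q)=F(V)$ and $S(Q')=F(Y)$, where:*

1. *$Y=V$ if $\psi$ is unsatisfiable;*
2. *$Y$ is a uniformly random subspace of dimension $\dim V+1$ containing $V$ if $\psi$ has exactly one satisfying assignment.*

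Proof: Choose $u_0,\ldots,u_m$ uniformly among the tuples that are linearly independent modulo $V$. For $w\in\{0,1\}^m$ put $u(w)=u_0+\sum_{i=1}^m w_iu_i$, and define
$$Y=V\cup\bigcup_{w\models\psi}\big(V+u(w)\big).$$
The first assertion is immediate. The distribution of the tuple is invariant under the linear automorphisms fixing $V$ pointwise, and these act transitively on the vectors outside $V$. Thus each $u(w)$ is uniform outside $V$, which gives the second assertion.

To construct the programs, extend the basis of $V$, together with $u_0,\ldots,u_m$, to a basis of $\mathbb F_2^d$. Let $c_i(y)$ be the coordinate of $y$ along $u_i$. A vector $y$ lies in $Y$ exactly when its coordinates along the added basis vectors vanish and one of the following holds:

- $c_0(y)=\cdots=c_m(y)=0$;
- $c_0(y)=1$ and $(c_1(y),\ldots,c_m(y))$ satisfies $\psi$.

Every coordinate is a parity of bits of $y$. For fixed $p$, every bit of $\iota(K,p)$ is a constant or a conjunction of atoms evaluated in $K$. Substitution therefore gives a formula $\chi_p$ of polynomial size that holds in $K$ exactly when $\iota(K,p)\in Y$. Let the body of $p$ in $Q'$ be the exclusive or of $B_P(p)$ and $\chi_p$. The program $Q$ is obtained in the same way with $\mathbf f$ in place of $\psi$. $\Box$

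Here and below, a vector outside a proper subspace is drawn by rejection sampling. Each attempt succeeds with probability at least $1/2$. The algorithm $R$ rejects if polynomially many attempts fail, which reduces its acceptance probability by an exponentially small amount.

Proof of Theorem 3.1: Take $X$ from Lemma 3.3 and let $r=|X|$. Form a chain
$$\langle X\rangle=V_r\subset V_{r+1}\subset\cdots\subset V_{d-m}$$
by adjoining at each step a uniformly random vector outside the current subspace. By symmetry, $V_{d-m}$ has the distribution of $W_X$. If $F$ differs at the two ends of the chain, it differs at two consecutive members. Hence, for some $j$,
$$\Pr[F(V_j)\ne F(V_{j+1})]\ge\frac1{4d}. \tag{4}$$

In one trial, $R$ obtains $\psi$ from $\varphi$ by Proposition 2.2 and independently generates such a chain. For each $j$ with $r\le j<d-m$, it applies Lemma 3.4 to $V_j$ and $\psi$. It accepts if any of the resulting pairs satisfies $S(Q)\ne S(Q')$.

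If $\varphi$ is unsatisfiable, so is $\psi$. The two programs in each pair then have the same operator, and by invariance the trial rejects. If $\varphi$ is satisfiable, then with probability $\Omega(1/m)$ the formula $\psi$ has exactly one satisfying assignment. In that case $(V_j,Y)$ is distributed as $(V_j,V_{j+1})$. By (4), the trial accepts with probability $\Omega(1/(md))$. The algorithm performs $O(md)$ independent trials and accepts if any of them does. $\Box$

**Corollary 3.5.** *Let $S$ be invariant. Suppose that, for fixed $\ell$ and $\varepsilon>0$ and all large $n$, there is a program $P_n$ of size $n^{O(1)}$ with $s_\ell(S,P_n)\ge2^{n^\varepsilon}$. Then every problem in NP has polynomial-size circuits with oracle gates for $S$. In particular, $S$ is not nonuniformly tractable unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

Proof: For formulas in $m$ variables, choose a sufficiently large $n$, polynomial in $m$, with $n^\varepsilon\ge\ell m+1$. Build $P_n$ and the set $X$ of Theorem 3.1 into the circuit, and fix the coins. $\Box$

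We can now say exactly when all tractable invariant semantics have low sensitivity. In that case each of them, near any given program, depends on only a short list of entries.

**Theorem 3.6.** *The following statements are equivalent, and the nonuniform exponential time hypothesis implies them.*

1. *For every nonuniformly tractable invariant $S$ and every $\ell$, there is $c$ such that $s_\ell(S,P)\le|P|^c$ for all $P$.*
2. *For every such $S$ and $\ell$, there is $c$ such that each program $P$ has a set $Z$ of at most $|P|^c$ entries with $S(T_P^X)=S(T_P^{X\cap Z})$ whenever $|X|\le\ell$.*
3. *There do not exist a constant $b$ and pairs $(m_i,n_i)$, with $n_i\ge2$ and $m_i/\log n_i\to\infty$, such that for all $i$ and $t$, satisfiability of formulas in $m_i$ variables and of length at most $t$ has circuits of size $(n_i+t)^b$.*

Proof: We first show that 3 implies 1. If 1 fails for $S$ and $\ell$, there are programs $P_i$ with $\log s_\ell(S,P_i)/\log|P_i|\to\infty$. Put $n_i=|P_i|$ and
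$$m_i=\lfloor(\log s_\ell(S,P_i)-1)/\ell\rfloor,$$
and discard the finitely many indices with $m_i<1$. Counting entries gives $m_i\le2n_i$. Apply Theorem 3.1, replace the oracle by circuits for $S$, and fix the coins. The resulting circuits contradict 3.

Next, assume 1. For $|X|\le\ell$, the operator $T_P^X$ has a program of size polynomial in $|P|$. Choose a maximal family of pairwise disjoint sets of size at most $\ell$ that are sensitive for $T_P^X$, and let $Z(X)$ be its union. This union has polynomial size and meets every set of size at most $\ell$ that is sensitive for $T_P^X$. Define
$$Z_0=\emptyset,\qquad Z_{i+1}=Z_i\cup\bigcup\{Z(X):X\subseteq Z_i,\ |X|\le\ell\},$$
and let $Z=Z_{\ell+1}$. Since $\ell$ is fixed, $Z$ has polynomial size.

If $|X|\le\ell$, there is $i\le\ell$ with $X\cap Z_i=X\cap Z_{i+1}$. Call this set $X'$. No subset of $X\setminus X'$ meets $Z(X')$, so no such subset is sensitive for $T_P^{X'}$. Consequently, both $S(T_P^X)$ and $S(T_P^{X\cap Z})$ equal $S(T_P^{X'})$. This proves 2.

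Suppose now that 3 fails. Replacing $n_i$ by $\max(n_i,m_i)$ and passing to a subsequence, we may assume that $m_i\le n_i$ and that the $n_i$ increase strictly. For a program with $n_i$ atoms, let $S$ record whether the body of the first atom is satisfiable once all but the first $m_i$ atoms are set to $\mathbf f$. On other programs let $S$ be constant. This semantics is invariant and nonuniformly tractable. The program over $a_1,\ldots,a_{n_i}$ with all bodies equal to $\mathbf f$ has size $O(n_i\log n_i)$ and $2^{m_i}$ sensitive entries. A set $Z$ as in 2 must contain all of them. Thus 2 fails.

Finally, a failure of 3 gives circuits of size $2^{o(m_i)}$ for 3-CNF formulas in $m_i$ variables. This contradicts the nonuniform exponential time hypothesis. $\Box$

The semantics used in this proof has sensitivity $2^{m_i}$ and is itself one satisfiability test in $m_i$ variables. In this sense, for $\ell=1$, Theorem 3.1 loses only one variable.

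The proofs in this section remain valid when bodies and satisfiability instances are circuits. They then cover the properties of Boolean functions studied in [1, 9], by letting $S$ inspect the body of the first atom.

## 4 TEST SETS FOR ULTIMATE APPROXIMATIONS

Sensitivity is an obstacle for every invariant semantics. We now work toward a converse for the ultimate semantics. Their sensitivity comes from clauses, which differ from a tautology at one assignment to their atoms, and from negations of clauses. We show that limiting these formulas makes the ultimate approximation computable from few values of the operator.

A class $\mathcal C$ of formulas is *closed* if it is closed under logical equivalence and under replacing an atom by $\mathbf t$ or $\mathbf f$. It is *hereditary* if it is also closed under one-to-one renaming of atoms. A *$\mathcal C$-program* is a program whose bodies belong to $\mathcal C$. For closed $\mathcal C$, this is a condition on $T_P$ alone. We write $\neg\mathcal C$ for the class of formulas equivalent to negations of members of $\mathcal C$.

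Fix $At$ and regard interpretations as binary words of length $n$. A set $H$ of interpretations is a *test set* for $\mathcal C$ if every formula of $\mathcal C$ over $At$ that is not a tautology is false in some member of $H$.

**Proposition 4.1.** *Let $\mathcal C$ be closed, let $P$ be a $\mathcal C$-program, and let $I\subseteq J$. If $H$ is a test set for $\mathcal C$, then*
$$U_P^1(I,J)=\bigcap_{K\in H}T_P\big((K\cup I)\cap J\big). \tag{5}$$
*If $H$ is a test set for $\neg\mathcal C$, then*
$$U_P^2(I,J)=\bigcup_{K\in H}T_P\big((K\cup I)\cap J\big). \tag{6}$$

Proof: Each $(K\cup I)\cap J$ lies in $[I,J]$, so the left side of (5) is contained in the right side. Suppose that $p\notin U_P^1(I,J)$. In $B_P(p)$, replace the atoms of $I$ by $\mathbf t$ and those outside $J$ by $\mathbf f$. The result belongs to $\mathcal C$ and is not a tautology. It is therefore false in some $K\in H$, which means that $p\notin T_P((K\cup I)\cap J)$. Applying the same argument to $\neg B_P(p)$ proves (6). $\Box$

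For monotone or antimonotone bodies, one can take $H=\{\emptyset,At\}$. This recovers the formulas for these two cases in [7].

Our test sets come from a greedy procedure. It uses forced coordinates, as does the coding argument of Paturi, Pudlák and Zane [11]. For a partial assignment $\tau$, let $\mathit{cl}(\tau)$ be the clause that is false in exactly the interpretations extending $\tau$. In particular, $\mathit{cl}(\emptyset)=\mathbf f$.

A *preference rule* assigns a bit to each pair $(i,\tau)$, where $\tau$ is a partial assignment to positions before $i$. Given such a rule and a formula $\varphi$ that is not a tautology, we build a word $z$ from left to right, starting with $\tau=\emptyset$. At position $i$ we take the preferred bit if the resulting prefix extends to a word falsifying $\varphi$. Otherwise, we take the other bit, record it in $\tau$, and call $i$ a *deviation*. The final word $z$ falsifies $\varphi$. It is determined by the preference rule and the set of deviations.

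**Lemma 4.2.** *Let $\mathcal C$ be closed and $\varphi\in\mathcal C$. If the procedure ends with $\tau$, then $\mathit{cl}(\tau')\in\mathcal C$ for every $\tau'\subseteq\tau$.*

Proof: Let $D$ be the domain of $\tau'$. Suppose that a word $z'\ne z$ falsifies $\varphi$ and agrees with $z$ outside $D$. The first position at which they differ is a deviation. But $z'$ shows that the preferred bit was available at that position, a contradiction. Hence, substituting the values of $z$ for all atoms outside $D$ turns $\varphi$ into a formula equivalent to $\mathit{cl}(\tau')$. $\Box$

For $k\ge1$ and distinct atoms $x_i,y_i$, put
$$C_k=x_1\vee\cdots\vee x_k\vee\neg y_1\vee\cdots\vee\neg y_k.$$
Let $H_k$ consist of the words that differ in fewer than $2k$ positions from some word $0^j1^{n-j}$, $0\le j\le n$. It has at most $(n+1)^{2k}$ elements and, for fixed $k$, can be listed in polynomial time.

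**Theorem 4.3.** *If $\mathcal C$ is hereditary and $C_k\notin\mathcal C$, then $H_k$ is a test set for $\mathcal C$.*

Proof: Prefer $0$ while $|\tau|<k$, and prefer $1$ afterwards. If there were at least $2k$ deviations, the first $k$ would have value $1$ and the next $k$ would have value $0$. Lemma 4.2 would then place a renaming of $C_k$ in $\mathcal C$. Thus there are fewer than $2k$ deviations. The preferred bits form a word $0^j1^{n-j}$, so $z\in H_k$. $\Box$

Related principles occur elsewhere. In polynomial identity testing, excluding large monomials leads to small test sets [12]. Words with few changes of value play a similar role in quantified constraint satisfaction [5].

Closure under renaming can be dropped at some cost. The *dimension* of $\mathcal C$ over $At$ is the largest size of a set $D\subseteq At$ such that $\mathit{cl}(\rho)\in\mathcal C$ for all assignments $\rho$ to $D$. It is $0$ if there is no such set. The next proof adapts the halving argument for partial concept classes of Alon, Hanneke, Holzman and Moran [14].

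**Theorem 4.4.** *A closed class of dimension $v$ over $At$ has a test set of size at most $(n+1)^{v\log(n+1)}$.*

Proof: For a partial assignment $\tau$ to positions before $i$, let $N_i(\tau)$ count the sets $D\subseteq\{i,\ldots,n\}$ such that $\mathit{cl}(\tau\cup\rho)\in\mathcal C$ for every assignment $\rho$ to $D$. Then $N_1(\emptyset)\le(n+1)^v$ and $N_{i+1}(\tau)\le N_i(\tau)$.

Let $\tau_b$ extend $\tau$ by the bit $b$ at position $i$. We claim that
$$N_{i+1}(\tau_0)+N_{i+1}(\tau_1)\le N_i(\tau).$$
A set counted by either term on the left is counted on the right, by closure under substitution of constants. If $D$ is counted by both terms, then $D\cup\{i\}$ is also counted on the right. This proves the claim.

Now prefer the bit $b$ with the larger value of $N_{i+1}(\tau_b)$, choosing $0$ in a tie. The count never increases during the procedure, and each deviation at least halves it. By Lemma 4.2, its final value is $1$. There are therefore at most $v\log(n+1)$ deviations. The words determined by all sets of at most this many positions form the required test set. $\Box$

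## 5 TRACTABLE CLASSES OF OPERATORS

We now state the classification. An algorithm *for $\mathcal C$-programs* must be correct on all of them, however their bodies are written. Nothing is required on other inputs, and we may assume that its time bound holds there as well.

**Theorem 5.1.** *Let $\mathcal C$ be hereditary.*

1. *If, for some $k$, neither $C_k$ nor $\neg C_k$ belongs to $\mathcal C$, then the ultimate Kripke-Kleene and well-founded models of $\mathcal C$-programs can be computed in polynomial time from $At$ and an oracle for $T_P$.*
2. *Otherwise, a deterministic algorithm with this input needs at least $2^{n-1}$ oracle calls in the worst case to compute either model, for $n\ge2$. Unless NP = RP, neither model can be computed in polynomial time from the text of $\mathcal C$-programs.*

**Theorem 5.2.** *Let $\mathcal C$ be hereditary.*

1. *If $C_k\notin\mathcal C$ for some $k$, then the ultimate Kripke-Kleene and well-founded models of normal $\mathcal C$-programs can be computed in polynomial time. Ultimate stable models of all $\mathcal C$-programs can be recognized in polynomial time, so their existence has NP certificates.*
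2. *Otherwise, unless NP = RP, there is no polynomial-time algorithm for normal $\mathcal C$-programs that computes either of the two models or recognizes ultimate stable models.*

The third result allows the class to vary with the number of atoms.

**Theorem 5.3.** *Assume the nonuniform exponential time hypothesis. For each $n$, let $\mathcal C_n$ be a closed class. Suppose that a polynomial-time algorithm computes the ultimate well-founded model of every $\mathcal C_n$-program over $\{a_1,\ldots,a_n\}$, for all $n$. Then, for each $n$, a single set $H$ of size $n^{O(\log^2n)}$ satisfies (5) and (6) for all these programs.*

The positive parts of Theorems 5.1 and 5.2 follow from Section 4. If $C_k\notin\mathcal C$, Theorem 4.3 and (5) compute $U_P^1$ from polynomially many values of $T_P$. If $\neg C_k\notin\mathcal C$, we apply Theorem 4.3 to $\neg\mathcal C$ and compute $U_P^2$ by (6). For normal programs, $U_P^2$ is available without this second assumption. Proposition 2.1 now gives both positive assertions.

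For the negative parts, let $\theta$ be a formula over $q_1,\ldots,q_m$, and let $P(\theta)$ be the program
$$p\leftarrow\theta,\qquad q_i\leftarrow\neg q_i\quad(1\le i\le m).$$
In both the Kripke-Kleene and the well-founded construction, each $q_i$ remains undefined after every revision. Hence, in both models, $p$ is true exactly when $\theta$ is a tautology, and false exactly when $\theta$ is unsatisfiable.

A hereditary class containing $C_k$ contains $C_j$ for all $j\le k$, and the same holds for their negations. In case 2 of Theorem 5.1, therefore, $\mathcal C$ contains all the $C_k$ or all the $\neg C_k$. In either case it contains both constants and all literals.

Let $\psi$ have at most one satisfying assignment to $q_1,\ldots,q_m$. Then $\neg\psi$ is equivalent to $\mathbf t$ or to a clause. Thus $P(\neg\psi)$ is a $\mathcal C$-program in the first case, and $P(\psi)$ is one in the second. The value of $p$ in either model tells us whether $\psi$ is satisfiable. By Proposition 2.2, a polynomial-time algorithm would imply NP = RP.

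An oracle algorithm must distinguish $\psi=\mathbf f$ from each of the $2^m$ functions with one satisfying assignment. One evaluation of the operator excludes only one of them. Since $n=m+1$, this completes the proof of Theorem 5.1.

In case 2 of Theorem 5.2, take $\psi$ in CNF and write $\neg\psi$ in DNF. Then $P(\neg\psi)$ is normal, and the preceding argument applies to the two models. For stable models we use rules with a common body, as in the hardness proof of [7]. Consider the normal $\mathcal C$-program
$$q_i\leftarrow\neg\psi\quad(1\le i\le m),$$
and let $M=\{q_1,\ldots,q_m\}$. If $\psi$ is unsatisfiable, then $U_P^1(\emptyset,M)=M$ and $M$ is an ultimate stable model. Otherwise $U_P^1(\emptyset,M)=\emptyset$, and it is not. Proposition 2.2 completes the proof of Theorem 5.2.

To prove Theorem 5.3, let $v$ be the larger of the dimensions of $\mathcal C_n$ and $\neg\mathcal C_n$. If $v\ge2$, name the atoms of a witnessing set $p,q_1,\ldots,q_m$, where $m=v-1$. As above, one of the two constructions $P(\neg\psi)$ and $P(\psi)$ gives a $\mathcal C_n$-program for every $\psi$ with at most one satisfying assignment. We give all remaining atoms the body $\mathbf f$.

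Combining the assumed algorithm with Proposition 2.2, repeating, and fixing the coins, we obtain circuits of size $n^{O(1)}$ for 3-CNF satisfiability in $m$ variables. The hypothesis implies that $v=O(\log n)$. The union of the test sets for $\mathcal C_n$ and $\neg\mathcal C_n$ from The union of the test sets for $\mathcal C_n$ and $\neg\mathcal C_n$ from Theorem 4.4 has the required size, and Proposition 4.1 applies. $\Box$

The tractable side of Theorem 5.1 includes operators whose bodies are each monotone, antimonotone, or equivalent to an arbitrary condition on the number of true atoms in some set. These bodies omit $C_1$ and $\neg C_1$. It also includes bodies of bounded degree as polynomials over $\mathbb F_2$, since $C_k$ and its negation have degree $2k$. The program need not display these properties in any way.

We can also test the four conditions of [7] against the classification. Three of them restrict each rule for a given head: to at most two body literals, to at most one positive literal, or to at most one negative literal. Each allows the rules $p\leftarrow x_i$ and $p\leftarrow\neg y_i$, whose merged body is $C_k$. By Theorem 5.2, none remains sufficient for tractability when we admit all normal programs with the same operators, unless NP = RP.

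The remaining condition bounds the number of rules for each head. A DNF for $C_k$ needs $2k$ disjuncts, one for each assignment that satisfies exactly one literal. This condition therefore excludes some $C_k$, and it remains sufficient when read as a condition on the operator.

## 6 CONCLUSIONS AND DISCUSSION

For programs with arbitrary propositional bodies, invariance and high sensitivity together force computational hardness. This does not depend on how a semantics treats fixpoints, minimality or negation. Under the nonuniform exponential time hypothesis, every tractable alternative to the ultimate semantics must either depend on syntax or, at each program, ignore all but polynomially many one-bit changes to its operator.

For the ultimate well-founded model on hereditary classes, the conclusion is global. Unless NP = RP, whenever the model is computable in polynomial time from all programs in the class, it is computable in polynomial time by evaluating their operators.

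The results have two limits. First, we have not proved the black-box hypothesis. Theorem 3.6 controls changes to a bounded number of entries and makes no claim about distant operators. Second, Section 3 needs bodies that can express parities, and its sensitivity bound fails for algorithms that handle only normal programs. Indeed, $P\mapsto U_P^2(\emptyset,At)$ is invariant and tractable on normal programs, yet has exponential sensitivity when all bodies are false. Theorem 5.2 settles the ultimate semantics on hereditary classes of normal programs. We leave open the description of all tractable invariant semantics of normal programs.
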